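\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{dsfont}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\mP}{\mathbb{P}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathds{1}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\Pow}{\mathrm{Pow}}
\newcommand{\Powr}{\mathrm{Pow}^{\mathrm{rand}}}
\newcommand{\Bin}{\mathrm{Binomial}}
\newcommand{\bin}{\operatorname{bin}}
\newcommand{\bPhi}{\overline{\Phi}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Aligning the Budget Does Not Restore Monotonicity:\\
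The Possible Power Patterns of Monte Carlo Permutation Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The power of a Monte Carlo permutation test has infinitely many local maxima as a function of the number $B$ of sampled permutations. At the usual levels $\alpha$, they occur at the aligned budgets, where $(B+1)\alpha$ is an integer. We determine exactly which patterns of rises and falls the heights of these maxima can follow. For a fixed finite group, a pattern is possible if and only if it has finitely many reversals, and we find the least number of $p$-values above $\alpha$ needed to produce it. For a random sample size, a pattern is possible if and only if the reciprocals of its reversal points have a finite sum. We also show that every ranking of finitely many maxima occurs for the two-sample difference-in-means test, and that randomizing the $p$-value can leave infinitely many local maxima.
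\end{abstract}

\section{Introduction}

A permutation test compares an observed statistic with its values on rearranged data, and is valid in finite samples whenever the null hypothesis makes the rearrangements equally likely. Usually only $B$ random rearrangements are evaluated \cite{dwass}. Cha, Lee, Schrab and Kim \cite{cha} recently proved that the resulting power $\Pow(B)$ has infinitely many strict local maxima under every non-degenerate alternative, and that a single downward step has size $O(B^{-1/2})$. When $1/\alpha$ is an integer, the maxima are the budgets with $(B+1)\alpha\in\N$. They recommend using one of these aligned budgets, or else randomizing the $p$-value.

Their theorem compares each maximum with its two neighbors. It does not compare one maximum with another, which is the choice that remains once the recommendation is adopted: should one take $B=999$ or $B=1999$? Along aligned budgets, power is known to increase under a monotone likelihood ratio \cite{hope} or when the distribution function of the exact $p$-value is concave \cite{jockel}; see \cite{gaigall} for bounds under related shape conditions. For a finite group, however, that distribution function is a step function and is never concave. The conditional rejection probability for a fixed dataset can decrease with $B$ \cite{rindt}, but this does not tell us what remains possible after averaging over the data.

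The closest work concerns majority voting, which is formally the case $\alpha=1/2$. Liu \cite{liu} pairs each success probability $x$ with $1-x$ and represents the increments of voting accuracy as moments of a signed measure. He describes the attainable curves through this measure, bounds their total variation by $1/2$, and gives an example with infinitely many reversals. A Descartes-type bound on the number of reversals for finite mixtures appears in \cite{voting}. Our starting point is an asymmetric version of Liu's pairing. At other levels the paired points have unequal weights, which change with the distance from $\alpha$, so the increments have no such simple form.

Two of our tools have been used for neighboring problems. Total positivity \cite{karlin} bounds the number of turning points of best-of-$N$ selection; see \cite{misra} and the references there. The M\"untz--Sz\'asz theorem is applied to the comparison of moment sequences in \cite{burgin}. One of our constructions begins with the Blaschke product from the standard proof of that theorem \cite[Chapter~15]{rudin}.

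The aim of this article is to replace the local description of \cite{cha} by a global one. We give necessary and sufficient conditions for an infinite sequence of rises and falls to be the pattern of the power along aligned budgets. To our knowledge, the condition for infinitely many reversals is new even at $\alpha=1/2$. We also show that neither alignment nor randomization restores monotonicity, even for a standard test with independent observations.

Section~\ref{sec:setup} fixes notation. Section~\ref{sec:main} states the characterization and its consequences. Section~\ref{sec:example} treats the difference-in-means test and revisits the Bernoulli example of \cite{cha}. Section~\ref{sec:takeaways} summarizes the practical conclusions, and the proofs are in Appendix~\ref{sec:proofs}.

\section{Monte Carlo permutation tests}\label{sec:setup}

We follow the notation of \cite{cha}, with $\N=\{1,2,\dots\}$.

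\subsection{Exact tests}

Let a finite group $\calG$ act on the data $\calX$, let $T$ be a real statistic, and let $\pi$ be uniform on $\calG$. The exact $p$-value is
\[
q=\mP\bigl(T(\calX^\pi)\ge T(\calX)\mid\calX\bigr).
\]
Write $F$ for its distribution function under the alternative, so that $\Pow_{\mathrm{exact}}=F(\alpha)$. With a \emph{fixed group}, $q$ takes finitely many values. We also allow a \emph{random sample size}, in which case the test uses the finite group belonging to the observed size.

Every law on the rationals in $(0,1]$ is the law of $q$ for some such test. Draw a fraction $r/n$ from the law, and let $\calX$ be an arrangement of $n$ distinct numbers whose first entry is the $r$th largest. Take $T$ to be the first entry and $\calG$ the symmetric group. Then $q=r/n$. If the law has finite support, a common denominator $n$ gives a fixed group.

\subsection{Monte Carlo tests}

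Draw $\pi_1,\dots,\pi_B$ independently and uniformly from $\calG$, and let $R_B$ count the indices with $T(\calX^{\pi_i})\ge T(\calX)$. The test rejects when $(1+R_B)/(B+1)\le\alpha$. Its unconditional rejection probability is $\Pow(B)$. Given the data, $R_B\sim\Bin(B,q)$.

\paragraph{Aligned budgets.}
Suppose that $\alpha=a/m$ in lowest terms, and put $b=m-a$. The aligned budgets are $B_j=jm-1$ for $j\in\N$. Define
\[
P_j=\Pow(B_j)=\mE f_j(q),\qquad
f_j(x)=\mP\bigl(\Bin(B_j,x)\le ja-1\bigr),\qquad
\Delta_j=P_{j+1}-P_j .
\]
If $\mP(q<1)>0$, each $B_j\ge2$ is a strict local maximizer of $\Pow$, and for $a=1$ there are no others \cite{cha}. We therefore call $P_j$ the $j$th \emph{peak}.

\paragraph{The randomized test.}
Suppose that $G$ of the sampled statistics exceed the observed one and $E$ of them equal it. The randomized $p$-value is $\{G+U(1+E)\}/(B+1)$, with $U$ an independent uniform variable on $(0,1)$ \cite{hemerik}. It is defined for every $\alpha$ and $B$, and we write $\Powr(B)$ for its power. Breaking ties with independent uniform marks shows that
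\begin{equation}\label{eq:rand}
\Powr(B)=\mE g_B(\tilde q),\qquad
g_B(x)=\mE\bigl[(B+1)\alpha-\Bin(B,x)\bigr]_0^1 .
\end{equation}
Here $[\,\cdot\,]_0^1$ denotes truncation to $[0,1]$, and given the data, $\tilde q$ is uniform between $\mP(T(\calX^\pi)>T(\calX)\mid\calX)$ and $q$. Both $f_j$ and $g_B$ are polynomials with integral $\alpha$ over $[0,1]$.

\section{Non-monotonicity along the aligned budgets}\label{sec:main}

Throughout this section $\alpha=a/m\le1/2$. The aligned budgets remove the rounding that causes the sawtooth, and what remains is a competition between $p$-values on the two sides of $\alpha$. The relevant distance from $\alpha$ is the scaled Kullback--Leibler divergence
\[
D(x)=a\log\frac{\alpha}{x}+b\log\frac{1-\alpha}{1-x},\qquad D(0)=D(1)=\infty .
\]
For $t>0$, let $x_-(t)<\alpha<x_+(t)$ be the two solutions of $D(x)=t$. Let $H(t)$ be the height at $\alpha$ of the chord of $F$ between them. Precisely,
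\begin{equation}\label{eq:H}
H(t)=\mP\bigl(q<x_-(t)\bigr)+w(t)\,\mP\bigl(x_-(t)\le q\le x_+(t)\bigr),
\qquad
w(t)=\frac{\alpha-x_-(t)}{x_+(t)-x_-(t)} .
\end{equation}
We show that $P_j$ is an average of $H$ with weights proportional to a fixed function times $e^{-jt}$. Larger budgets thus see shorter chords. If $F$ is concave, shorter chords lie higher, which recovers the monotonicity result of \cite{jockel}. An atom of $q$ in $(\alpha,1)$ works in the opposite direction.

\paragraph{Patterns and descents.}
We say that a test has \emph{pattern} $\sigma\in\{-1,+1\}^{\N}$ if $\sigma_j\Delta_j>0$ for every $j$. The set of \emph{reversals} of $\sigma$ is $\calT(\sigma)=\{j:\sigma_j\ne\sigma_{j+1}\}$. A \emph{descent} is a maximal run of consecutive entries $-1$, which may be finite or infinite.

\begin{theorem}[All possible patterns of the peaks]\label{thm:main}
Let $\alpha\in(0,1/2]$ be rational and let $\sigma\in\{-1,+1\}^{\N}$.
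\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item Let $M\ge0$ be an integer. There is a permutation test with a fixed group and pattern $\sigma$, whose exact $p$-value takes at most $M$ values in $(\alpha,1)$, if and only if $\sigma$ has at most $M$ descents. In particular, $\sigma$ occurs for some fixed group if and only if $\calT(\sigma)$ is finite.
\item There is a permutation test with a random sample size and pattern $\sigma$ if and only if
\begin{equation}\label{eq:muntz}
\sum_{j\in\calT(\sigma)}\frac1j<\infty .
\end{equation}
\item Consider any permutation test for which $(P_j)$ is not constant. Then the sum of $1/j$ over all $j$ with $\Delta_j\Delta_{j+1}\le0$ is finite. If the group is fixed, $(P_j)$ is eventually strictly monotone.
\end{enumerate}
\end{theorem}

For example, the reversals can be exactly the perfect squares, but they cannot include all the primes. Part~(iii) covers tests with ties between consecutive peaks, which have no pattern in the above sense.

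\begin{remark}\normalfont
The proof of necessity in (ii) applies to every law of $q$ on $[0,1]$, so it also covers bootstrap and other Monte Carlo tests. Replacing $(\alpha,q)$ by $(1-\alpha,1-q)$ replaces $P_j$ by $1-P_j$. Hence the theorem extends to rational $\alpha>1/2$, with runs of $+1$ in place of descents and $(0,\alpha)$ in place of $(\alpha,1)$.
\end{remark}

\paragraph{A criterion for the final direction.}
For a fixed group, the attainable $p$-value nearest to $\alpha$ decides whether more permutations eventually help or hurt.

\begin{corollary}\label{cor:direction}
Suppose that the group is fixed and that, among the values of $q$ in $(0,1)$, a unique value $x^*$ minimizes $D$. If $x^*<\alpha$, then $P_j$ eventually increases strictly to $\Pow_{\mathrm{exact}}$. If $x^*>\alpha$, then $P_j$ eventually decreases strictly to $\Pow_{\mathrm{exact}}$.
\end{corollary}

The next result measures how much can be lost. In contrast to a single step of the sawtooth, the worst-case loss does not vanish for large budgets. At $\alpha=1/2$, the upper bound $1/2$ is contained in \cite{liu}.

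\begin{proposition}\label{prop:size}
Every permutation test satisfies
\[
\sum_{j\ge1}(P_j-P_{j+1})_+\le\tfrac12\,\mP(\alpha<q<1).
\]
For every $j_0$, the supremum of $P_j-P_{j'}$ over all tests and all $j'>j\ge j_0$ equals $1/2$. Moreover, as $j\to\infty$, the supremum of $P_j-P_{2j}$ over all tests tends to
\[
\max_{z}\{\Phi(\sqrt2\,z)-\Phi(z)\}\approx0.083,
\]
where $\Phi$ is the standard normal distribution function.
\end{proposition}

\paragraph{The effect of randomization.}
The randomized test has size exactly $\alpha$ at every budget, so one might expect it to turn only finitely often when the group is fixed. This is false.

\begin{proposition}\label{prop:rand}
Let $\alpha=1/m$ with $m\ge3$. There is a permutation test with a fixed group such that, for every $j\ge2$,
\[
\Powr(B_j-2)<\Powr(B_j-1)\qquad\text{and}\qquad \Powr(B_j)<\Powr(B_j-1).
\]
Thus $\Powr$ has infinitely many strict local maxima, each located one step before an aligned budget.
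\end{proposition}

\section{Two concrete examples}\label{sec:example}

The tests constructed for Theorem~\ref{thm:main} are artificial. We now show that, over any finite range of budgets, a standard test is just as unconstrained.

\paragraph{The difference in means.}
Let $X_1,\dots,X_{n_1}$ and $Y_1,\dots,Y_{n_2}$ be independent i.i.d.\ samples from $F_X$ and $F_Y$. Take $T=\bar X-\bar Y$, and let $\calG$ consist of all permutations of the $n=n_1+n_2$ observations. We consider any sequence of designs with $n_1/n\to\lambda\in(0,1)$.

\begin{theorem}[Prescribed power values]\label{thm:means}
Fix $\alpha\in(0,1)$, $J\in\N$, and a distribution $F_0$ with finite positive variance. There are $\varepsilon>0$ and $n_0$ such that the following hold for all $n\ge n_0$ and all $h\in[\alpha-\varepsilon,\alpha+\varepsilon]^J$.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item If $\alpha$ is rational, there are $F_X$ and $F_Y$ within total variation distance $1/n$ of $F_0$ such that $P_j=h_j$ for all $j\le J$.
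\item Suppose that $\lambda\ne1/2$ and that $h_B=h_{B-1}$ whenever $B\alpha\in\N$. Then there are $F_X$ and $F_Y$ within total variation distance $1/n$ of $F_0$ such that $\Powr(B)=h_B$ for all $B\le J$.
\end{enumerate}
\end{theorem}

In particular, all $J!$ rankings of the first $J$ peaks occur for slightly contaminated Gaussian samples, with gaps that do not shrink as $n$ grows. The restriction on $h$ in (ii) cannot be removed, because every test satisfies $\Powr(B)=\Powr(B-1)$ when $B\alpha\in\N$ (Lemma~\ref{lem:rand}). Apart from these identities, no inequality between the randomized powers at two budgets holds for all alternatives.

\paragraph{The Bernoulli example.}
In \cite[Section~4]{cha}, there are $n$ units per group, the success probabilities are $0.16$ and $0$, and $\alpha=0.05$. Given $s$ successes, the exact $p$-value is $q(s)=\binom{2n-s}{n-s}/\binom{2n}{n}$.

For $n=15$, the value minimizing $D$ is $q(4)\approx0.0498<\alpha$, so the peaks eventually increase. For $n=25$, the two values adjacent to $\alpha$ are $q(4)\approx0.0549$ and $q(5)\approx0.0251$, with
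\[
D(q(4))\approx0.005<0.198\approx D(q(5)).
\]
By Corollary~\ref{cor:direction}, all but finitely many aligned budgets then have strictly less power than the preceding one. Since $\Pow$ falls between one aligned budget and the next, its maximum over all $B$ is attained at a finite budget and exceeds $\Pow_{\mathrm{exact}}$.

\section{Main takeaways}\label{sec:takeaways}

Alignment remains good advice: when $1/\alpha$ is an integer, rounding $B$ down to an aligned budget never costs power. The results above describe what it does not achieve.

\begin{itemize}
\item No aligned budget is more powerful than another for all alternatives, even for the difference-in-means test. A guarantee that power grows with $B$ needs an assumption on the alternative. It suffices that the chord height $H$ be nonincreasing.
\item Losses along aligned budgets come only from datasets with $\alpha<q<1$, on which the exact test would not reject. A larger budget gives up these chance rejections. The loss is therefore a cost of closer agreement with the exact test.
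\item Randomization gives exact size, but it does not give monotone or even eventually monotone power.
\end{itemize}

Some cases are not settled here. Theorem~\ref{thm:main} covers all local maxima only when $1/\alpha$ is an integer; at other rational levels it covers the aligned ones. Theorem~\ref{thm:means} gives no explicit value of $\varepsilon$, and its second part excludes asymptotically balanced designs.

\appendix

\section{Proofs}\label{sec:proofs}

In Sections~\ref{sec:lemmas}--\ref{sec:consequences}, $\alpha=a/m\le1/2$ and $q$ may be any random variable in $[0,1]$. By Section~\ref{sec:setup}, constructing a test amounts to constructing a law on the rationals in $(0,1]$.

\subsection{Three lemmas}\label{sec:lemmas}

Note that $D'(x)=m(x-\alpha)/\{x(1-x)\}$. Define
\[
\rho(t)=\frac1{\alpha-x_-(t)}+\frac1{x_+(t)-\alpha},\qquad
L(z)=\int_0^\infty\rho(t)e^{-zt}\,dt,\qquad
\kappa(t)=\frac{x_+(t)-\alpha}{\alpha-x_-(t)} .
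\]
Then $w=1/(1+\kappa)$, and $\rho$ decreases to $1/\{\alpha(1-\alpha)\}\ge4$. The substitution $t=D(x)$ on each side of $\alpha$ gives $L(z)=m\int_0^1e^{-zD(x)}\{x(1-x)\}^{-1}dx$, which is finite for $z>0$.

\begin{lemma}\label{lem:w}
The function $\kappa$ is nondecreasing and at least $1$. Consequently $w$ is nonincreasing, $w\le1/2$, and $w(t)\to\alpha$ as $t\to\infty$.
\end{lemma}

\begin{proof}
If $\alpha=1/2$, then $\kappa\equiv1$. Let $\alpha<1/2$, fix $t$, and put $c=\kappa(t)$ and $v=\alpha-x_-(t)$. The function $\chi(y)=D(\alpha+cy)-D(\alpha-y)$ vanishes at $0$ and at $v$. For $0<y\le v$, its derivative has the sign of
\[
c^2(\alpha-y)(1-\alpha+y)-(\alpha+cy)(1-\alpha-cy)
=(c+1)\bigl\{(c-1)\alpha(1-\alpha)-(1-2\alpha)cy\bigr\}.
\]
This expression is strictly decreasing in $y$, and by Rolle's theorem it vanishes at some point of $(0,v)$. Hence $c>1$, and the expression is negative at $y=v$. The latter says that $\kappa^2x_-(1-x_-)<x_+(1-x_+)$. Since $x_\pm'=1/D'(x_\pm)$, we obtain
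\[
m(\log\kappa)'=\frac{x_+(1-x_+)-\kappa^2x_-(1-x_-)}{(x_+-\alpha)^2}>0 .
\]
The limit of $w$ follows from $x_-\to0$ and $x_+\to1$.
\end{proof}

Let $\tau_j$ have density $\rho(t)e^{-jt}/L(j)$ on $(0,\infty)$, and put
\[
S_j(t)=\mP(\tau_j\ge t),\qquad K_j(t)=S_j(t)-S_{j+1}(t).
\]
The function $H$ in \eqref{eq:H} is right-continuous, and it has bounded variation by Lemma~\ref{lem:w}. Let $\nu=-dH$, a finite signed measure on $(0,\infty)$.

\begin{lemma}\label{lem:rep}
We have $P_j=\mE H(\tau_j)$ and $\Delta_j=\int K_j\,d\nu$. Moreover, as measures,
\begin{equation}\label{eq:nu}
\nu\ge-\mE\bigl[w(D(q))\,\delta_{D(q)};\ \alpha<q<1\bigr].
\end{equation}
\end{lemma}

\begin{proof}
The usual identity for uniform order statistics gives $f_j(x)=\mP(\xi_j\ge x)$, where $\xi_j\sim\mathrm{Beta}(ja,jb)$. The density of $\xi_j$ is
\begin{equation}\label{eq:beta}
\beta_j(x)=\frac{m\,e^{-jD(x)}}{x(1-x)L(j)} .
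\end{equation}
On each side of $\alpha$ we have $m\,|dx|/\{x(1-x)\}=dt/|x-\alpha|$. Hence $D(\xi_j)$ is distributed as $\tau_j$. Given $D(\xi_j)=t$, the variable $\xi_j$ equals $x_+(t)$ with probability $w(t)$ and $x_-(t)$ otherwise, whatever the value of $j$. Therefore
\begin{equation}\label{eq:hx}
f_j(x)=\mE h_x(\tau_j),\qquad
h_x(t)=\begin{cases}\1\{x<\alpha\},&t<D(x),\\ w(t),&t\ge D(x).\end{cases}
\end{equation}
Since $H(t)=\mE h_q(t)$, it follows that $P_j=\mE H(\tau_j)=H(0+)+\int S_j\,dH$. Taking differences gives the formula for $\Delta_j$. By Lemma~\ref{lem:w}, $h_x$ is nonincreasing, except for an upward jump of size $w(D(x))$ at $D(x)$ when $\alpha<x<1$. This proves \eqref{eq:nu}.
\end{proof}

A matrix is \emph{strictly totally positive} if all its minors are positive. We use two classical facts \cite[Chapters~2 and~3]{pinkus}. By Fekete's criterion, it suffices to check the minors formed from consecutive rows and consecutive columns. By the variation-diminishing property, if $A$ is strictly totally positive and $Ae\ne0$, then $Ae$ has no more sign changes than $e$, and in case of equality their first nonzero entries have the same sign. The latter implies that the signs of the successive runs of $Ae$ form a subsequence of the signs of $e$.

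\begin{lemma}\label{lem:signs}
We have $K_j(t)>0$ for all $j$ and $t$. Suppose that $q$ takes finitely many values, $M$ of them in $(\alpha,1)$, and that $\nu\ne0$. Let $\sigma\in\{-1,+1\}^\N$ satisfy $\sigma_j\Delta_j\ge0$ for all $j$. Then $\sigma$ has at most $M$ descents. If, in addition, $D$ has a unique minimizer $x^*$ among the values of $q$ and $\alpha<x^*<1$, then no entry $+1$ can follow the $M$th descent.
\end{lemma}

\begin{proof}
Fix $t_1>\dots>t_r>0$. Let $I_0=[t_1,\infty)$, $I_i=[t_{i+1},t_i)$ for $0<i<r$, and $I_r=(0,t_r)$. By multilinearity,
\[
\det\bigl[\mP(\tau_{j+l}\in I_i)\bigr]_{l,i=0}^r
=\int_{I_0\times\dots\times I_r}\det\bigl[e^{-(j+l)u_i}\bigr]_{l,i=0}^r\prod_{i=0}^r\frac{\rho(u_i)\,du_i}{L(j+i)}>0,
\]
because the inner determinant is a positive multiple of the Vandermonde determinant of $e^{-u_0}<\dots<e^{-u_r}$. Taking cumulative sums of the columns turns row $l$ into $(S_{j+l}(t_1),\dots,S_{j+l}(t_r),1)$. Now subtract from each row but the last the row below it. The last column becomes $(0,\dots,0,1)^\top$, so
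\[
\det\bigl[K_{j+l-1}(t_i)\bigr]_{l,i=1}^r>0 .
\]
The case $r=1$ is the first claim. By Fekete's criterion, $[K_j(t_i)]_{j\le J,\,i\le r}$ is strictly totally positive for every $J$.

Partition $(0,\infty)$ into the points $D(x)$, where $x$ runs over the values of $q$ in $(\alpha,1)$, and the complementary open intervals. By \eqref{eq:nu}, $\nu$ is nonnegative on each of the intervals. Discard the pieces on which $\nu$ vanishes, and list the others from right to left as $E_1,\dots,E_r$. Let $e_i$ be the sign of $\nu$ on $E_i$. At most $M$ of these signs are negative.

Put $A_{ji}=\int_{E_i}K_j\,d|\nu|$ for $j\le J$. Each minor of $A$ is the integral of a positive determinant, so $A$ is strictly totally positive, and $Ae=(\Delta_1,\dots,\Delta_J)^\top$. In every row with $\Delta_j=0$, perturb $A_{j1}$ slightly so that $(Ae)_j$ acquires the sign $\sigma_j$. Small perturbations preserve strict total positivity. Hence the signs of the runs of $(\sigma_1,\dots,\sigma_J)$ form a subsequence of $e$. As $J$ is arbitrary, $\sigma$ has at most $M$ descents.

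Under the additional assumption, \eqref{eq:hx} shows that $H$ is constant on $(0,D(x^*))$ and jumps upward at $D(x^*)$. Thus $e_r=-1$. A subsequence of $e$ containing $M$ negative entries must include $e_r$, and so cannot continue further.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Write $d_j=f_{j+1}-f_j$, so that $\Delta_j=\mE d_j(q)$.

\paragraph{Step 1: necessity, and part (iii).}
Suppose that $(P_j)$ is not constant, so that $\nu\ne0$. For a fixed group, Lemma~\ref{lem:signs} gives the necessity in (i). It also shows that only finitely many $\Delta_j$ vanish, since otherwise we could assign signs to the zeros so as to create infinitely many descents. Hence $(P_j)$ is eventually strictly monotone.

For a general law of $q$, put
\[
L_H(z)=\int_0^\infty H(t)\rho(t)e^{-zt}\,dt,\qquad
\Lambda(z)=L_H(z+1)L(z)-L_H(z)L(z+1).
\]
The function $\Lambda$ is holomorphic and bounded on $\operatorname{Re}z>1/2$, and real on the real axis. By Lemma~\ref{lem:rep}, $\Lambda(j)=L(j)L(j+1)\Delta_j$, so $\Lambda\not\equiv0$. The zeros of such a function satisfy the Blaschke condition \cite[Chapter~15]{rudin}, which for the real zeros $z\ge1$ reads $\sum1/z<\infty$. If $\Delta_j\Delta_{j+1}\le0$, then $\Lambda$ has a zero in $[j,j+1]$, and each zero lies in at most two such intervals. This proves the rest of (iii) and the necessity in (ii).

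\paragraph{Step 2: sufficiency in (i).}
Suppose that $\sigma$ has $s<\infty$ reversals. We may assume that it has exactly $M$ descents. Expand
\[
Q(y)=\sigma_1\prod_{\ell\in\calT(\sigma)}\bigl(y-2^{-\ell-1/2}\bigr)=\sum_{l=0}^s c_l\,y^l .
\]
Then $Q(2^{-j})$ has sign $\sigma_j$ for every $j$. Since the roots are positive, the coefficients $c_s,\dots,c_0$ are nonzero and alternate in sign, starting with $\sigma_1$. Their signs are therefore those of the successive runs of $\sigma$. In particular, exactly $M$ of them are negative, and $c_0$ has the sign of the final run.

For fixed $j$ and $t\to\infty$, equation \eqref{eq:hx} and the limits of $\rho$ and $w$ give
\[
f_j(x_+(t))\sim\alpha C_je^{-jt},\qquad
1-f_j(x_-(t))\sim(1-\alpha)C_je^{-jt},\qquad
C_j=\frac1{\alpha(1-\alpha)jL(j)} .
\]
Hence $d_j(x_+(t))\sim-\alpha C_je^{-jt}$ and $d_j(x_-(t))\sim(1-\alpha)C_je^{-jt}$.

Put $t_l=t+l\log2$ for $0\le l\le s$. If $c_l>0$, place mass $c_l/(1-\alpha)$ at $x_-(t_l)$. If $c_l<0$, place mass $|c_l|/\alpha$ at $x_+(t_l)$. Divide by the total mass $C$, which does not depend on $t$. For the resulting law of $q$,
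\[
e^{jt}\Delta_j\longrightarrow C^{-1}C_j\,Q(2^{-j})\qquad\text{as }t\to\infty .
\]
Choose $J$ larger than every reversal, and then $t$ so large that $\sigma_j\Delta_j>0$ for all $j\le J$. Move the atoms to nearby rationals, preserving these $J$ inequalities, the side of $\alpha$ on which each atom lies, and the fact that the atom with $l=0$ is the unique minimizer of $D$.

It remains to check the signs for $j>J$. All $M$ descents have begun by time $J$. If the final run of $\sigma$ is positive, then $\Delta_j\le0$ for some $j>J$ would allow a further descent, contradicting Lemma~\ref{lem:signs}. If the final run is negative, then $c_0<0$ and the minimizer of $D$ exceeds $\alpha$. In that case $\Delta_j\ge0$ for some $j>J$ would contradict the last statement of the lemma. So the law has pattern $\sigma$, finite rational support, and exactly $M$ atoms in $(\alpha,1)$.

\paragraph{Step 3: sufficiency in (ii), with a continuous law.}
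Assume \eqref{eq:muntz}, and for $\operatorname{Re}z>-1$ define
\[
\Theta(z)=\frac{\sigma_1}{(z+2)^4}\prod_{\ell\in\calT(\sigma)}\frac{\ell+\frac12-z}{\ell+\frac52+z}.
\]
The product converges locally uniformly, and each factor has modulus at most $1$. Thus $\Theta$ is holomorphic, $|\Theta(z)|\le|z+2|^{-4}$, and $\sigma_j\Theta(j)>0$ for all $j\in\N$. We construct a law with $\Delta_j$ proportional to $\Theta(j)$.

By Cauchy's theorem, the real function
\[
g(t)=\frac1{2\pi}\int_\R\Theta(c+\mathrm{i}y)\,e^{(c+\mathrm{i}y)t}\,dy
\]
does not depend on $c>-1$. It is twice continuously differentiable on $\R$. Letting $c\to\infty$ shows that $g=0$ on $(-\infty,0]$, and taking $c=-1/2$ shows that $g$ and $g'$ are $O(e^{-t/2})$. Fourier inversion gives $\Theta(j)=\int_0^\infty g(t)e^{-jt}dt$.

Put $\gamma(t)=-g(t)/(1-e^{-t})$ for $t>0$, and $\gamma(t)=0$ otherwise. Since $g(t)=O(t^2)$ and $g'(t)=O(t)$ near $0$, the function $\gamma$ is continuous, and both $\gamma$ and $\gamma'$ are integrable. Its Laplace transform $\hat\gamma$ satisfies
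\begin{equation}\label{eq:gamma}
\hat\gamma(j+1)-\hat\gamma(j)=\Theta(j).
\end{equation}

The convolution of an integrable function with a function of bounded variation is continuous and of bounded variation. Now $\gamma$ has both properties, $\rho\1_{(0,1)}$ is integrable, and $\rho\1_{[1,\infty)}$ has bounded variation. So $\rho*\gamma$ is continuous, has bounded variation, and vanishes at $0$. The functions $1/\rho$ and $1/w$ are bounded, continuous and monotone. Hence
\[
u=\frac{\rho*\gamma}{\rho\,w}
\]
is continuous and of bounded variation, with $u(0)=0$. Let $V(t)$ be its total variation on $[0,t]$, and set
\[
A_-=V,\qquad A_+=u+\kappa V=(u+V)+(\kappa-1)V .
\]
By Lemma~\ref{lem:w}, both functions are nondecreasing. They are also bounded and continuous, vanish at $0$, and are not both identically zero. With $1/\eta=A_-(\infty)+A_+(\infty)$, there is therefore an atomless law on $(0,1)$ such that
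\[
\mP\bigl(x_-(t)\le q<\alpha\bigr)=\eta A_-(t),\qquad
\mP\bigl(\alpha<q\le x_+(t)\bigr)=\eta A_+(t).
\]
Since $w\kappa=1-w$, this law has
\[
H=F(\alpha)+\eta\{wA_+-(1-w)A_-\}=F(\alpha)+\eta\,\frac{\rho*\gamma}{\rho}.
\]
The Laplace transform of $\rho*\gamma$ is $L\hat\gamma$, so Lemma~\ref{lem:rep} gives $P_j=F(\alpha)+\eta\hat\gamma(j)$. By \eqref{eq:gamma}, $\Delta_j=\eta\Theta(j)$.

\paragraph{Step 4: passing to rational values.}
We must now perturb this law without changing any of the infinitely many signs. We first show that
\begin{equation}\label{eq:subexp}
|\Theta(j)|\ge e^{-o(j)} .
\end{equation}
Consider the contributions of the factors of the product to $-\log|\Theta(j)|$. A reversal $\ell>2j$ contributes at most $4(j+1)/\ell$, and these terms sum to $o(j)$ by \eqref{eq:muntz}. The number $k$ of reversals $\ell\le2j$ is $o(j)$, by \eqref{eq:muntz} and Kronecker's lemma. For these reversals $\ell+\frac52+j\le6j$, while the $i$th smallest of the numbers $|\ell+\frac12-j|$ is at least $i/4$. Their total contribution is zero if $k=0$, and otherwise at most
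\[
\log\frac{(24j)^k}{k!}\le k\log\frac{24ej}{k}=o(j).
\]
This proves \eqref{eq:subexp}.

Next, $d_j'=\beta_j-\beta_{j+1}$. By \eqref{eq:beta} and $L(j)\ge4/j$, this derivative decays exponentially in $j$, uniformly on each compact interval $I\subset(0,1)\setminus\{\alpha\}$. Together with \eqref{eq:subexp}, this gives
\[
\sup_j\,\sup_{x\in I}\frac{|d_j'(x)|}{|\Theta(j)|}<\infty .
\]
So every $x\in(0,1)\setminus\{\alpha\}$ admits a rational $r(x)\in(0,1)$ with
\[
|d_j(r(x))-d_j(x)|\le\tfrac12\eta\,|\Theta(j)|\qquad\text{for all }j .
\]
Taking the first such rational in a fixed enumeration makes $r$ measurable. With $q$ as in Step~3, we obtain $|\mE d_j(r(q))-\eta\Theta(j)|\le\frac12\eta|\Theta(j)|$ for every $j$. The law of $r(q)$ is supported on the rationals and has pattern $\sigma$. \qed

\subsection{Proofs of Corollary~\ref{cor:direction} and Proposition~\ref{prop:size}}\label{sec:consequences}

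\begin{proof}[Proof of Corollary~\ref{cor:direction}]
Put $t^*=D(x^*)>0$. By \eqref{eq:hx}, $H-F(\alpha)$ vanishes on $(0,t^*)$. On some interval $[t^*,t^*+\delta)$, it has the sign of $x^*-\alpha$ and modulus at least $\alpha\,\mP(q=x^*)$. The density of $\tau_j$ shows that
\[
S_j(t^*)\to0,\qquad S_j(t^*+\delta)/S_j(t^*)\to0 .
\]
Hence $P_j-F(\alpha)$ tends to zero and has the sign of $x^*-\alpha$ for all large $j$. In particular $(P_j)$ is not constant, and Theorem~\ref{thm:main}(iii) completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:size}]
Since $K_j>0$ and $w\le1/2$, Lemma~\ref{lem:rep} gives
\[
(P_j-P_{j+1})_+\le\tfrac12\,\mE\bigl[K_j(D(q));\ \alpha<q<1\bigr].
\]
The sum of $K_j$ over $j$ telescopes to at most $1$, which proves the bound.

By the asymptotic normality of $\mathrm{Beta}(ja,jb)$, uniformly in $z$,
\[
f_j\Bigl(\alpha+z\sqrt{\alpha(1-\alpha)/(jm)}\Bigr)\to\Phi(-z).
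\]
Given $\delta>0$, we can thus find $j\ge j_0$ and a rational $x>\alpha$ with $f_j(x)>1/2-\delta$. Since $f_{j'}(x)\to0$ as $j'\to\infty$, the law concentrated at $x$ shows that $1/2$ is the supremum. Finally, the supremum of $P_j-P_{2j}$ over all tests is $\sup_x\{f_j(x)-f_{2j}(x)\}$. By the same uniform limit, it tends to $\max_z\{\Phi(-z)-\Phi(-\sqrt2z)\}$. This is the stated constant, and it is attained at $z=\sqrt{\log2}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rand}}

Write $\bin(r;B,x)=\binom Br x^r(1-x)^{B-r}$. The following lemma holds for every $\alpha\in(0,1)$, with $g_0=\alpha$.

\begin{lemma}\label{lem:rand}
Let $B\ge1$, and write $B\alpha=l+\theta$ with $l$ an integer and $0\le\theta<1$. Then
\[
g_B(x)-g_{B-1}(x)=c_B\{\bin(l;B,x)-\bin(l+1;B,x)\}
=\frac{c_B}{B+1}\,\frac{d}{dx}\bin(l+1;B+1,x),
\]
where $c_B=\min\{(l+1)\theta/B,\ (1-l/B)(1-\theta)\}$. In particular, $g_B=g_{B-1}$ if $B\alpha\in\N$, and otherwise $g_B$ has degree exactly $B$.
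\end{lemma}

\begin{proof}
Run the test with budget $B-1$ by discarding one of $B$ draws at random. Given $r$ exceedances among the $B$ draws, both tests reject if $r<l$, and neither rejects if $r>l+1$. At $r=l$ and $r=l+1$, the smaller test rejects with probabilities
\[
l/B+(1-l/B)\theta\qquad\text{and}\qquad(l+1)\theta/B,
\]
while the larger test rejects with probabilities $\min(\theta+\alpha,1)$ and $(\theta+\alpha-1)_+$. Both pairs sum to $\theta+\alpha$, and the difference at $r=l$ is $c_B$. This proves the identity. We have $c_B>0$ exactly when $\theta>0$. The coefficient of $x^B$ in the braces is $(-1)^{B-l}\{\binom Bl+\binom B{l+1}\}\ne0$, and $g_{B-1}$ has degree less than $B$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rand}]
Let $n=2^m-1$. Let the data consist of one entry equal to $2$ and $2^{m-1}-1$ entries equal to each of $1$ and $0$. Let $\calG$ be the symmetric group and $T$ the first entry. Under the alternative, let the first entry be $1$ with probability $3/4$ and $0$ with probability $1/4$.

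Put $y=1/n$ and $y'=2^{m-1}/n$. The density of $\tilde q$ is proportional to $3$ on $(y,y')$ and to $1$ on $(y',1)$, and vanishes elsewhere. Write $B=lm+r$ with $0\le r<m$. By \eqref{eq:rand} and Lemma~\ref{lem:rand}, $\Powr(B)-\Powr(B-1)$ is a positive multiple of
\[
c_B\{2\bin(l+1;B+1,y')-3\bin(l+1;B+1,y)\}.
\]
Since $y'/y=2^{m-1}$ and $(1-y')/(1-y)=1/2$, the ratio of the two binomial probabilities is $2^{(m-1)(l+1)-(B-l)}=2^{m-1-r}$. For $r\ne0$, the increment therefore has the sign of $2^{m-r}-3$. It is positive at $r=m-2$ and negative at $r=m-1$, as claimed.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:means}}

We contaminate $F_0$ with rare outliers. We first compute the effect of one outlier, then show that these effects span all directions, and finally apply a fixed-point argument. Let $Z$ be standard normal with density $\varphi$, let $\bPhi=1-\Phi$, and define
\[
W_s(z)=\lambda\bPhi(z)+(1-\lambda)\bPhi(z+s),\qquad s>0 .
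\]

\begin{lemma}\label{lem:span}
Let $p$ be a polynomial such that $\mE p(W_s(Z))$ does not depend on $s>0$. If $\lambda\ne1/2$, then $p$ is constant. If $\lambda=1/2$, then $p(x)=p(1-x)$ for all $x$.
\end{lemma}

\begin{proof}
Differentiating in $s$ gives $\int p'(W_s(z))\varphi(z)\varphi(z+s)\,dz=0$. Put $c=s/2$. The weight $\varphi(z)\varphi(z+s)$ is proportional to the density of $Y-c$, where $Y\sim N(0,1/2)$. Hence, for all $c>0$,
\begin{equation}\label{eq:vanish}
\mE p'(\lambda+\zeta)=0,\qquad
\zeta=(1-\lambda)A-\lambda A',\quad A=\bPhi(c+Y),\quad A'=\bPhi(c-Y).
\end{equation}
Let $\mu_k=\mE A^k=\mE (A')^k$. We claim that, as $c\to\infty$,
\begin{equation}\label{eq:mu}
\log\mu_k=-\frac{k}{k+2}\,c^2+o(c^2).
\end{equation}
For the upper bound, use $\bPhi(x)\le e^{-\theta x+\theta^2/2}$ with $\theta=2c/(k+2)$, together with $\mE e^{-k\theta Y}=e^{k^2\theta^2/4}$. For the lower bound, use
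\[
\mu_k\ge\mP\Bigl(Y\le-\frac{kc}{k+2}\Bigr)\,\bPhi\Bigl(\frac{2c}{k+2}\Bigr)^k
\]
and $\log\bPhi(x)\sim-x^2/2$. In particular, $\mu_{k+1}=o(\mu_k)$.

Since $\min(A,A')\le\bPhi(c)$, every mixed moment with $0<i<k$ satisfies
\[
\mE\bigl[A^i(A')^{k-i}\bigr]\le2\bPhi(c)\mu_{k-1}=o(\mu_k).
\]
The last step follows from \eqref{eq:mu} and $\frac12+\frac{k-1}{k+1}>\frac k{k+2}$. Therefore
\[
\mE\zeta^k=\{(1-\lambda)^k+(-\lambda)^k+o(1)\}\mu_k\qquad(k\ge1).
\]
Expand $p'(\lambda+y)$ in powers of $y$. If $\lambda\ne1/2$, all the constants $(1-\lambda)^k+(-\lambda)^k$ are nonzero. The lowest nonzero term of the expansion would then dominate in \eqref{eq:vanish}, so $p'=0$. If $\lambda=1/2$, then $\zeta$ is symmetric and its odd moments vanish. The same argument shows that all even coefficients vanish, so $p'$ is odd about $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:means}]
For (i), let $\psi=(f_j)_{j\le J}$. For (ii), let $\psi=(g_B:B\le J,\ B\alpha\notin\N)$ and keep only the corresponding entries of $h$; by Lemma~\ref{lem:rand}, the remaining budgets follow automatically. Let $d$ be the length of $\psi$ and $\mathbf1$ the vector of $d$ ones. The vector of powers to be prescribed is $\mE\psi(q)$ in (i) and $\mE\psi(\tilde q)$ in (ii). After an affine change of the data, $F_0$ has mean $0$ and variance $1$. Put $\omega_n=\sqrt{n\lambda(1-\lambda)}$.

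\smallskip\noindent\emph{Step 1: one outlier.}
Suppose that one observation equals $s\omega_n$ and the others are i.i.d.\ from $F_0$, with sample mean $\bar W$. Given the pooled data, $T$ is an increasing function of the sum of the first group. Center each observation by $\bar W$ and divide this sum by $\omega_n$.

We use the central limit theorem for sampling without replacement \cite{hajek}, in the following form. For i.i.d.\ data of variance $1$, and a uniformly random subset containing a fraction of the data that tends to $\lambda$, the conditional distribution function of the sum standardized in this way converges to $\Phi$, uniformly and in probability.

A random permutation puts the outlier in the first group with probability $n_1/n\to\lambda$, and it then adds $s+o_P(1)$ to the standardized sum. The permutation distribution function therefore converges uniformly, in probability, to $\lambda\Phi(\cdot-s)+(1-\lambda)\Phi(\cdot)$. The observed standardized sum converges in law to $Z+s$ if the outlier is in the first sample, and to $Z$ if it is in the second. Since the limiting distribution function is continuous, both $q$ and $\tilde q$ converge in law to $W_s(Z)$ in the first case and to $W_s(Z-s)$ in the second. With no outlier, they converge to the uniform law, and the power vector tends to $\alpha\mathbf1$.

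Define $v(s)=\mE\psi(W_s(Z))-\alpha\mathbf1$. The substitution $x=W_s(z)$ gives
\[
\lambda\,\mE\psi(W_s(Z))+(1-\lambda)\,\mE\psi(W_s(Z-s))=\int_0^1\psi(x)\,dx=\alpha\mathbf1 .
\]
So an outlier changes the limiting power vector by $v(s)$ in the first sample, and by $-\lambda v(s)/(1-\lambda)$ in the second.

\smallskip\noindent\emph{Step 2: the vectors $v(s)$ span $\R^d$.}
Suppose that $c^\top v(s)=0$ for all $s>0$, and apply Lemma~\ref{lem:span} to $p=c^\top\psi$. In (ii), $p$ is constant. The entries of $\psi$ have distinct positive degrees, so $c=0$. In (i), $p(x)=p(1-x)$ for either kind of $\lambda$. Differentiating gives
\[
\sum_j c_j\{\beta_j(x)+\beta_j(1-x)\}=0,
\]
where $\beta_j=-f_j'$ is the $\mathrm{Beta}(ja,jb)$ density. The $j$th expression in braces vanishes at $0$ to order exactly $j\min(a,b)-1$. These orders are distinct, so again $c=0$. We may thus fix $s_1,\dots,s_d$ such that the matrix $\mathsf V$ with columns $v(s_i)$ is invertible.

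\smallskip\noindent\emph{Step 3: attaining $h$ exactly.}
For $y\in\R^d$ with $\|y\|_1\le1$, let $y_i^\pm$ be the positive and negative parts of $y_i$, and set
\[
F_X=F_0+\frac1n\sum_iy_i^+(\delta_{s_i\omega_n}-F_0),\qquad
F_Y=F_0+\frac1n\sum_iy_i^-(\delta_{s_i\omega_n}-F_0).
\]
Both are probability distributions within total variation distance $1/n$ of $F_0$. They arise by independently replacing observations with outliers. The resulting power vector $\Psi_n(y)$ is continuous in $y$.

The probability of two or more replacements is at most $\|y\|_1^2/2$. The probability that the only replacement is an outlier $s_i\omega_n$ in the first sample is $n_1y_i^+/n$ times a factor in $[1-\|y\|_1,1]$. The same holds for the second sample with $n_2y_i^-/n$. Conditioning on the replacements and using Step~1, we obtain
\[
\Psi_n(y)=\alpha\mathbf1+\lambda\mathsf Vy+e_n(y),\qquad
\|e_n(y)\|_\infty\le2\|y\|_1^2+\delta_n,
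\]
where $\delta_n\to0$ does not depend on $y$.

Let $C$ be the operator norm of $(\lambda\mathsf V)^{-1}$ from $\ell_\infty$ to $\ell_1$. Put $r=\min\{1,1/(4C)\}$ and $\varepsilon=r/(4C)$, and choose $n_0$ so that $\delta_n\le\varepsilon$ for $n\ge n_0$. Then $C(2\varepsilon+2r^2)\le r$. For $\|h-\alpha\mathbf1\|_\infty\le\varepsilon$, the continuous map
\[
y\longmapsto(\lambda\mathsf V)^{-1}\{h-\alpha\mathbf1-e_n(y)\}
\]
therefore sends the ball $\|y\|_1\le r$ into itself. By Brouwer's theorem it has a fixed point, and at that point $\Psi_n(y)=h$.
\end{proof}

\end{document}
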